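\documentclass[twoside,11pt]{article}

\usepackage[top=1in,bottom=1in,left=1in,right=1in]{geometry}
\usepackage[sort&compress]{natbib}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[mathscr]{eucal}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\def\R{\mathscr{R}}
\def\Null{\mathcal{I}_0}
\def\fdr{\textsc{fdr}}
\def\fdp{\textsc{fdp}}
\def\fnr{\textsc{fnr}}
\def\cD{\mathcal{D}}
\def\cE{\mathcal{E}}
\def\cG{\mathcal{G}}
\def\cH{\mathcal{H}}
\def\cK{\mathcal{K}}
\def\cQ{\mathcal{Q}}
\def\cU{\mathcal{U}}
\def\eps{\varepsilon}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\renewcommand{\P}{\operatorname{\mathbb{P}}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\IND}[1]{\mathbb{I}\{#1\}}

\begin{document}

\title{The Exact Price of Scanning in Multiple Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
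\maketitle

\begin{abstract}
The scan procedure of \cite{chen2018} rejects the P-values in the longest interval whose estimated false discovery rate (FDR) is at most $\alpha$. Its known guarantees are asymptotic and require a fixed proportion of false nulls. We determine what it takes to control the FDR for every number $n$ of hypotheses and arbitrary alternatives. A transition occurs at $n^{2/3}$ rejections. The unmodified scan controls the FDR at level $\alpha$ if its output is kept only when it has at least $C_\alpha n^{2/3}$ rejections, and this order is sharp. To guarantee $k$ rejections, for $k$ between $\log n$ and $n^{2/3}$ and not too close to either, the nominal level must be lowered by a fraction $(1+o(1))\sqrt{2\log(n/k^{3/2})/k}$. This is necessary for any procedure, and one randomized scan achieves it for all such $k$ at once. As an application, a scan with finite-sample FDR control attains the optimal boundary in sparse power-law location models, which threshold procedures miss by a polynomial factor.
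\end{abstract}

\section{Introduction}\label{sec:intro}

The procedure of \cite{bh1995}, or BH procedure, rejects the P-values in an interval that starts at the origin. Under independence it controls the false discovery rate (FDR) for any number of hypotheses and any alternatives. When the likelihood ratio is not monotone, however, the false nulls may gather away from the origin, and it pays to look for them elsewhere \citep{chi2007}. \cite{chen2018} proposed to examine all intervals. They studied the FDR of this scan procedure in the limit where the proportion of false nulls and their empirical distribution converge, and found it more powerful than BH in power-law location models. \cite{zhao2019} studied a closely related method with a lower bound on the length of the interval, and proved asymptotic control of the marginal FDR. Neither paper gives a counterpart of the finite-sample guarantee of BH. The obstacle is selection bias, since the scan favors intervals in which the true nulls happen to be unusually numerous.

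There are general ways of learning a rejection region with finite-sample validity. BONuS \citep{li2021} and AdaDetect \citep{marandon2024} mix the data with null samples and learn a score from the mixture. Their power is compared with that of an oracle in a mixture model, up to remainder terms. One can also bound the number of true nulls uniformly over the candidate regions, as in the work on confidence envelopes \citep{genovese2004,meah2024}. For intervals, the multiscale calibration of \cite{dumbgen2001} and \cite{rivera2013} suggests a correction of order $\sqrt{\log(en/k)/k}$ for an interval that holds $k$ of the $n$ P-values. In other directions, \cite{gao2026} scan intervals to estimate the proportion of true nulls for use in the BH procedure, and \cite{nie2023} find the optimal asymptotic power when the mixture model is known. To our knowledge, it has remained open whether the scan itself can be used in finite samples, and what the smallest valid correction is. We address both questions here.

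\subsection{Framework}

We observe P-values $P_1,\dots,P_n\in[0,1]$. The set $\Null$ of true nulls has size $n_0$, and we put $n_1=n-n_0$, $\pi_0=n_0/n$ and $\pi_1=n_1/n$. The null P-values are iid uniform on $[0,1]$ and independent of the vector of non-null P-values. The law of that vector is arbitrary, and may involve dependence and ties. A \emph{configuration} is a choice of $\Null$ and of that law.

A procedure, possibly randomized, rejects $V$ true nulls and $S$ false nulls, for a total of $R=V+S$. Its false discovery proportion, false discovery rate and false non-discovery rate are
\[
\fdp=\frac{V}{R\vee1},\qquad \fdr=\E(\fdp),\qquad \fnr=\E\Big(\frac{n_1-S}{n_1\vee1}\Big).
\]
We fix $\alpha\in(0,1)$ throughout, and call a procedure \emph{valid} if $\fdr\le\alpha$ under every configuration. For an interval $I$ of length $|I|$, we write $V(I)$, $S(I)$ and $R(I)$ for the numbers of null, non-null and all P-values in $I$.

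\subsection{Scan procedures}

A \emph{$k$-cluster at level $a$} is a set of $k$ P-values that lie in a closed interval of length $ak/n$. A scan procedure is specified by a minimal size, and by a level $a_k\in(0,\alpha]$ for each integer $k$ between the minimal size and $n$. We call these $k$ \emph{admissible}. Let
\begin{equation}\label{K}
K=\max\big\{k \text{ admissible}: \text{there is a $k$-cluster at level } a_k\big\},
\end{equation}
with $K=0$ if there is no such $k$. The procedure rejects the hypotheses of the ordered P-values $P_{(i)},\dots,P_{(i+K-1)}$, where $i$ is the smallest index with $P_{(i+K-1)}-P_{(i)}\le a_KK/n$. Ties are ordered by index, and nothing is rejected if $K=0$.

The procedure of \cite{chen2018} has minimal size $1$ and $a_k=\alpha$ for all $k$. We call it the \emph{plain scan} and denote its number of rejections by $\hat K$.

\begin{rem}
The plain scan is not valid. A single P-value is a cluster, so $\hat K\ge1$, and the FDR equals $1$ under the global null. If the non-null P-values are also iid uniform, the FDR equals $\pi_0$ for every $n$. Thus even the asymptotic control in \citep[Theorem~2]{chen2018} needs a non-degeneracy assumption, such as Condition~(7) of that paper.
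\end{rem}

\subsection{Contribution and contents}

Let $\alpha_n(k)$ be the supremum of the levels $a\le\alpha$ for which some valid procedure, of any form, makes at least $k$ rejections whenever there is a $k$-cluster at level $a$. If only intervals that start at the origin were counted, BH would achieve $a=\alpha$. So $\alpha-\alpha_n(k)$ is the price of scanning. We show that
\begin{equation}\label{main1}
\alpha_n(k)=\alpha\qquad\text{if } k\ge C_\alpha n^{2/3},
\end{equation}
for an explicit constant $C_\alpha$, and that
\begin{equation}\label{main2}
1-\frac{\alpha_n(k)}{\alpha}\sim\sqrt{\frac{2\log(n/k^{3/2})}{k}}
\qquad\text{if } \frac{k}{\log n}\to\infty \text{ and } \frac{\log(n/k^{3/2})}{\log\log n}\to\infty.
\end{equation}
For example, the right-hand side is $\sqrt{(2-3r)n^{-r}\log n}$ when $k=n^r$ with $0<r<2/3$.

The exponent $2/3$ has a simple explanation. The FDR of the BH procedure is $\pi_0\alpha$, so each false null leaves an unused margin $\alpha/n$. (For threshold procedures this margin is exploited, for instance, by \citealp{finner2009}.) A cluster of size $k$ therefore brings a margin of order $k/n$, while sliding an interval around it creates a bias of order $k^{-1/2}$. The two balance at $k=n^{2/3}$.

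Section~\ref{sec:fdr} presents a deterministic valid scan, a randomized scan with the optimal correction, and the lower bounds. Section~\ref{sec:fnr} treats power, including sparse power-law models. Section~\ref{sec:discussion} discusses the limits of the results, and Section~\ref{sec:proofs} contains the proofs.

\section{False discovery rate}\label{sec:fdr}

\subsection{A deterministic scan}

Define
\[
\kappa=\max\bigg\{\frac{16\,n^{2/3}}{\alpha^{1/3}(1-\alpha)^{2/3}},\ \frac1\alpha\bigg\},
\qquad k_0=\frac{48\log(3n/\alpha)}{(1-\alpha)^2}.
\]
For $j\in\mathbb{Z}$, let $\kappa_j=2^{-j}\kappa$ and let $\cK_j$ be the set of integers in $[\kappa_j,2\kappa_j)$. For $j\ge1$, let $u_j=2j/(\alpha\kappa_j)$ and $\theta_j=\sqrt{2u_j}+2u_j$. Set
\begin{equation}\label{levels}
a_k=\alpha\quad\text{if } k\ge\kappa,\qquad\qquad a_k=\alpha e^{-\theta_j}\quad\text{if } k\in\cK_j,\ j\ge1.
\end{equation}
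For $k_0\le k<\kappa$, the difference $\alpha-a_k$ is at most of order $\sqrt{\log(2\kappa/k)/k}$.

\begin{thm}\label{thm:det}
For every $n$, the scan procedure with minimal size $k_0$ and levels \eqref{levels} is valid, and it coincides with the plain scan whenever $\hat K\ge\kappa\vee k_0$. It remains valid if the minimal size is raised. In particular, the plain scan is valid if its output is discarded when $\hat K<\kappa\vee k_0$.
\end{thm}

This proves \eqref{main1}.

\subsection{A randomized scan with the optimal correction}\label{sec:rand}

When many clusters compete, the largest one is the most exposed to selection bias. The next procedure uses the largest cluster to decide how many hypotheses to reject, but takes most of them from a competitor drawn at random. The draw is a version of the exponential mechanism of \cite{mcsherry2007}, and the use of such randomization against selection bias is well established \citep[e.g.,][]{zrnic2023}. The log-weights are quadratic in the score, which is what yields the constant in \eqref{main2}.

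Fix $\eta\in(0,1/4]$ and a large constant $A$. Let $\R^*$ be the scan procedure with minimal size $A\log(An)$ and levels
\begin{equation}\label{levels-star}
a^*_k=\alpha\quad\text{if } k\ge\kappa,\qquad\quad
a^*_k=\alpha\bigg(1-(1+4\eta)\sqrt{\frac{2\log(An/k^{3/2})}{k}}\bigg)\quad\text{if } k<\kappa.
\end{equation}
Let $K$ be its number of rejections. A \emph{window} is an interval $I(x,k)=[x,x+a^*_kk/n]\cap[0,1]$ with $x\in[0,1]$ and $k$ admissible. If $K>0$, let $I^*=I(x^*,K)$, where $x^*$ is the smallest P-value rejected by $\R^*$.

Let $\rho=\alpha\eta/100$. For $j\ge1$, let $q_j=\kappa(1+\rho)^{-j}$, and let the \emph{class} $\cQ_j$ be the set of admissible $k$ in $[q_j,(1+\rho)q_j)$. For a nonempty class, dropping the index $j$, put
\[
L=\log(An/q^{3/2}),\qquad D=\big\lceil(1+\eta)\sqrt{2qL}\,\big\rceil.
\]
Partition $[0,1]$ into consecutive cells of length $q/n$, the last one possibly shorter. Give the cell $B$ the score and the weight
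\begin{equation}\label{score}
s_B=D-\min_{x\in B,\ k\in\cQ}\big(k-R(I(x,k))\big)_+,
\qquad w_B=\exp\Big(\frac{s_B^2}{2q}\Big)\IND{s_B\ge0}.
\end{equation}
Choose a minimizer by a fixed measurable rule, and call its window $I_B$ and its size $k_B$. Then $I_B$ contains at least $r_B=k_B-D+s_B$ P-values. Let $Z=\sum_Bw_B$.

The \emph{randomized scan} proceeds as follows.
\begin{enumerate}
\item If $K=0$ or $K\ge\kappa$, return $\R^*$.
\item Otherwise, work with the class that contains $K$, and draw a cell $\hat B$ with probabilities $w_B/Z$. (The cell of $x^*$ has score $D$, so $Z>0$.)
\item If $I_{\hat B}$ meets $I^*$, return $\R^*$. If not, let $K'=K\vee k_{\hat B}$. Reject the hypotheses of the $r_{\hat B}$ smallest P-values in $I_{\hat B}$, together with $K'-r_{\hat B}$ hypotheses drawn uniformly without replacement from $\R^*$.
\end{enumerate}

\begin{thm}\label{thm:rand}
For every $\eta\in(0,1/4]$ there is $A=A(\alpha,\eta)$ such that, for every $n$, the randomized scan is well defined and valid. For all admissible $k$ simultaneously, it makes at least $k$ rejections whenever there is a $k$-cluster at level $a^*_k$. It coincides with the plain scan whenever $\hat K\ge\kappa\vee A\log(An)$.
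\end{thm}

\subsection{Lower bounds}

The following bounds apply to all procedures, including randomized ones and those whose rejection region is not an interval.

\begin{thm}\label{thm:lower}
(a) There is $c=c(\alpha)>0$ such that, for $n$ large enough, no valid procedure makes at least $\hat K$ rejections whenever $\hat K\ge cn^{2/3}$.

(b) Let $\eta\in(0,1)$, and let $k=k_n$ satisfy the two conditions in \eqref{main2}. For $n$ large enough, no valid procedure is guaranteed to make even one rejection whenever there is a $k$-cluster at level
\[
a=\alpha\bigg(1-(1-\eta)\sqrt{\frac{2\log(n/k^{3/2})}{k}}\bigg).
\]
\end{thm}

Part (a) shows that the order of $\kappa$ in Theorem~\ref{thm:det} is sharp. Under the conditions in \eqref{main2}, we eventually have $A\log(An)\le k<\kappa$, and $\log(An/k^{3/2})\sim\log(n/k^{3/2})$. Since $\eta$ is arbitrary, Theorem~\ref{thm:rand} and part (b) together prove \eqref{main2}.

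\section{False non-discovery rate}\label{sec:fnr}

Consider first the asymptotic setting of \cite{chen2018}. Their Condition~(7) provides a fixed interval of positive length whose estimated FDR converges to a limit below $\alpha$. Hence $\liminf\hat K/n>0$ almost surely, and the procedures of Theorems~\ref{thm:det} and~\ref{thm:rand} coincide with the plain scan for all large $n$. They therefore have the same limiting FNR as the plain scan, and the same advantage over BH. In that setting, finite-sample validity costs no rejection at all.

The next result needs neither a limiting distribution nor a positive proportion of false nulls. It says that the scan does as well as any interval that is strictly feasible at the population level.

\begin{thm}\label{thm:oracle}
Consider a sequence of configurations with deterministic non-null P-values, and intervals $I_n\subset[0,1]$ such that
\[
\frac{S(I_n)}{\log n}\to\infty,\qquad \limsup_{n\to\infty}\frac{n|I_n|}{n_0|I_n|+S(I_n)}<\alpha.
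\]
Then the procedure of Theorem~\ref{thm:det} rejects at least $(1-o_P(1))\,S(I_n)$ false nulls.
\end{thm}

We apply this to a sparse version of the power-law model of \cite{chen2018}. Each null hypothesis is false with probability $\pi$, independently of the others. The statistics $X_i$ are independent, with density $\psi$ under the null and $\psi(\cdot-\mu)$ otherwise, and $P_i=\bar\Psi(X_i)$, where $\bar\Psi(x)=\int_x^\infty\psi$. A valid procedure has $\fdr\le\alpha$ in this model, as one sees by conditioning on $\Null$.

\begin{thm}\label{thm:power}
Let $\psi$ be bounded, positive, and regularly varying at $+\infty$ with index $-\gamma-1$, where $\gamma>0$. Suppose that $\pi\to0$, $n\pi/\log n\to\infty$ and $\mu\to\infty$.
\begin{enumerate}
\item[(a)] If $\psi(\mu)/\pi\to0$, the procedure of Theorem~\ref{thm:det} has $\fnr\to0$.
\item[(b)] If $\psi(\mu)/\pi\to\infty$, every procedure with $\fdr\le\alpha$ has $\liminf\fnr\ge1-\alpha$, even if it knows $\psi$, $\pi$ and $\mu$.
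\item[(c)] If $\mu\psi(\mu)/\pi\to\infty$, every procedure that rejects the P-values below a data-dependent threshold and has $\fdr\le\alpha$ satisfies $\liminf\fnr\ge1-\alpha$.
\end{enumerate}
\end{thm}

\begin{rem}
The value $1-\alpha$ is the FNR of the trivial procedure that rejects everything with probability $\alpha$ and nothing otherwise. If $\pi=n^{-\beta}$ with $0<\beta<1$ and $\mu=n^r$, the optimal boundary is thus $r=\beta/(\gamma+1)$, and the scan attains it. Threshold procedures do no better than the trivial one when $r<\beta/\gamma$. \cite{arias2019} found an analogous gap for testing the global null.
\end{rem}

\section{Discussion}\label{sec:discussion}

The order of $\kappa$ and the leading constant in \eqref{main2} are sharp, but we have not optimized the other constants. For $\alpha=0.1$ we have $\kappa\approx37\,n^{2/3}$, which is below $n$ only when $n$ exceeds about $5\times10^4$. The constant $A$ that comes out of the proof of Theorem~\ref{thm:rand} is very large, so that theorem identifies a limit and does not supply a practical calibration.

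Two ranges of $k$ are not covered by \eqref{main1} and \eqref{main2}: sizes $k=O(\log n)$, and sizes below $C_\alpha n^{2/3}$ by at most a polylogarithmic factor. In the second range Theorem~\ref{thm:rand} still applies, but we have no matching constant in the lower bound. We also rely on exact uniformity of the null P-values. Super-uniformity would not suffice, because conservative P-values can form clusters of their own.

\section{Proofs}\label{sec:proofs}

In the proofs of Theorems~\ref{thm:det} and~\ref{thm:rand}, we condition on the non-null P-values and treat them as fixed.

\subsection{Some preliminaries}

\begin{lem}\label{lem:crude}
Let $d\in(0,1)$ and $m\ge1$. With probability at least $1-2n^2e^{-md^2/4}$, we have $V(I)\le(\pi_0\alpha+d)k$ for all integers $k\in[m,n]$ and all intervals $I$ with $|I|\le\alpha k/n$.
\end{lem}

\begin{proof}
If the bound fails for $k$, some null P-value has more than $(\pi_0\alpha+d)k-1$ other null P-values within distance $\alpha k/n$ on its right. Given that P-value, their number is binomial with mean at most $\pi_0\alpha k$. Take $\tau=d/2$. By Chernoff's bound and $e^\tau-1-\tau\le\tau^2$, the probability is at most
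\[
\exp\big\{\pi_0\alpha k(e^\tau-1)-\tau(\pi_0\alpha+d)k+\tau\big\}\le e^{\tau}e^{k(\tau^2-\tau d)}\le2e^{-kd^2/4}.
\]
We conclude by a union bound over the true nulls and over $k$.
\end{proof}

Let $\cH$ be the exceptional event in Lemma~\ref{lem:crude} for $d=(1-\alpha)/2$ and $m=k_0$. Then
\begin{equation}\label{H}
\P(\cH)\le2n^2\Big(\frac{\alpha}{3n}\Big)^3\le\frac{0.08\,\alpha}{n},
\end{equation}
and, on $\cH^c$,
\begin{equation}\label{offH}
V(I)\le\tfrac12(1+\alpha)k\qquad\text{whenever } k_0\le k\le n \text{ and } |I|\le\alpha k/n.
\end{equation}

\begin{lem}\label{lem:anchor}
Fix $x\in[0,1]$ and $\theta>0$. Let $Y$ be the supremum of $\theta V(I)-(e^\theta-1)n_0|I|$ over the closed intervals $I\subset[0,1]$ that contain $x$. Then $Y\ge0$, and $\E(Y-y)_+\le2(2+y)e^{-y}$ for all $y\ge0$.
\end{lem}

\begin{proof}
Taking $I=\{x\}$ shows that $Y\ge0$. Replace the null P-values by a Poisson process of rate $n_0$. Then $Y$ is almost surely the sum of two independent one-sided suprema. Each is the logarithm of the supremum of a nonnegative martingale started at $1$, so it exceeds $y$ with probability at most $e^{-y}$. Hence $\P(Y>y)\le(1+y)e^{-y}$ for the Poisson process. Now $Y$ does not decrease when points are added, and a Poisson variable with integer mean $n_0$ is at least $n_0$ with probability at least $1/2$. So $\P(Y>y)\le2(1+y)e^{-y}$ for the original sample, and it remains to integrate.
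\end{proof}

\begin{lem}\label{lem:osc}
Let $W\subset[0,1]$ be an interval with $0<n|W|\le v$, and let $\osc(W)$ be the supremum of $\big|V(I)-n_0|I|\big|$ over the intervals $I\subset W$. Then, for all $y>0$,
\[
\P(\osc(W)>y)\le4\exp\Big(-\frac{y^2}{8v+4y}\Big).
\]
\end{lem}

\begin{proof}
Let $N=V(W)$. By Bernstein's inequality, $\big|N-n_0|W|\big|\le y/2$ except with probability at most $2\exp(-y^2/(8v+4y))$. In that case $N\le v+y/2$. Given $N$, the Dvoretzky--Kiefer--Wolfowitz inequality \citep{massart1990} shows that $\sup_{I\subset W}\big|V(I)-N|I|/|W|\big|\le y/2$ except with probability at most $2\exp(-y^2/(8N))$. The two bounds together give the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:det}}

The agreement with the plain scan follows from \eqref{K} and \eqref{levels}. We prove validity for any minimal size at least $k_0$. If $n_1=0$, then \eqref{offH} forces $K=0$ on $\cH^c$, so $\fdr\le\P(\cH)\le\alpha$. Assume that $n_1\ge1$, and put
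\[
b=\alpha(1-\pi_1/2).
\]

We charge the excess of the FDP over $b$ to the rejected false nulls. For $x\in[0,1]$, let $N_k(x)$ be the maximum of $V(I)$ over the closed intervals $I\ni x$ with $|I|\le a_kk/n$. Let
\[
\Gamma_j(x)=\max_{k\in\cK_j}\frac{(N_k(x)-bk)_+}{k^2},
\]
with $\Gamma_j=0$ if $\cK_j$ is empty. On $\cH^c\cap\{K\in\cK_j\}$ we have $S\ge(1-\alpha)K/2$ by \eqref{offH}, and $V\le N_K(P_i)$ for every rejected $i$. On that event, therefore,
\begin{equation}\label{charge}
(\fdp-b)_+=\sum_{i\notin\Null,\ i\text{ rejected}}\frac{(V-bK)_+}{KS}\le\frac{2}{1-\alpha}\sum_{i\notin\Null}\Gamma_j(P_i).
\end{equation}
For any $\theta>0$, with $Y$ as in Lemma~\ref{lem:anchor},
\begin{equation}\label{phi}
\theta\,(N_k(x)-bk)\le Y-\phi_k,\qquad\text{where } \phi_k=\theta bk-(e^\theta-1)\pi_0a_kk.
\end{equation}

\emph{Case $j\le0$.} Take $\theta=(\alpha\kappa_j)^{-1/2}$, which is at most $1$ because $\kappa\ge1/\alpha$. Since $b\ge\pi_0\alpha$, we have $\phi_k\ge-\alpha k(e^\theta-1-\theta)\ge-\alpha k\theta^2\ge-2$ for $k\in\cK_j$. Lemma~\ref{lem:anchor} gives $\E Y\le4$, so $\E\Gamma_j(x)\le6\sqrt\alpha\,\kappa_j^{-3/2}$. Thus
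\[
\sum_{j\le0}\E\Gamma_j(x)\le\frac{6\sqrt\alpha\,\kappa^{-3/2}}{1-2^{-3/2}}\le9.3\sqrt\alpha\,\kappa^{-3/2}.
\]
As $\kappa^{3/2}\ge64n/(\sqrt\alpha(1-\alpha))$, we deduce from \eqref{charge} that
\begin{equation}\label{large}
\E\big[(\fdp-b)_+\,\IND{\cH^c,\ K\ge\kappa}\big]\le0.3\,\alpha\pi_1.
\end{equation}
This bound does not involve the levels $a_k$ with $k<\kappa$.

\emph{Case $j\ge1$.} Take $\theta=\theta_j$. For $k\in\cK_j$,
\[
\frac{\phi_k}{\alpha k}=\theta(1-\pi_1/2)-(1-\pi_1)(1-e^{-\theta})
\ge\min\big\{\theta-1+e^{-\theta},\ \theta/2\big\}\ge u_j.
\]
The first inequality holds because the expression is affine in $\pi_1\in[0,1]$. The second follows from $\theta-1+e^{-\theta}\ge\theta^2/(2+\theta)$ and the definition of $\theta_j$. Hence $\phi_k\ge2j$. By \eqref{phi}, Lemma~\ref{lem:anchor} and $\theta_j\ge2(\alpha\kappa_j)^{-1/2}$,
\[
\E\Gamma_j(x)\le\frac{2(2+2j)e^{-2j}}{\theta_j\kappa_j^2}\le2(1+j)\big(2^{3/2}e^{-2}\big)^j\sqrt\alpha\,\kappa^{-3/2}.
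\]
Since $2^{3/2}e^{-2}<0.4$, the sum over $j\ge1$ is at most $3.6\sqrt\alpha\,\kappa^{-3/2}$. Through \eqref{charge}, these terms contribute at most $0.12\,\alpha\pi_1$.

By \eqref{H} and $n_1\ge1$, we have $\P(\cH)\le0.08\,\alpha\pi_1$. Altogether,
\[
\fdr\le b+(0.08+0.3+0.12)\,\alpha\pi_1=\alpha.
\]

\subsection{Proof of Theorem~\ref{thm:rand}}

Here $C$ and $c$ denote positive constants that depend only on $(\alpha,\eta)$ and may change from line to line. The notation $o(1)$ refers to $A\to\infty$, uniformly in $n$, the configuration and the class. We take $A$ large enough for the inequalities below to hold, and so that $A\log(An)\ge k_0$.

\paragraph{Step 1: parameters.}
For a nonempty class $\cQ$, put
\[
\eps=\sqrt{L/q},\qquad t=\lceil\alpha\eta\eps q/10\rceil,\qquad a=\alpha\big(1-(1+3\eta)\sqrt2\,\eps\big).
\]
We have $\frac12A\log(An)\le q\le\kappa\le Cn^{2/3}$, so $L\ge\log A-C$ and $\eps^2\le2/A$. It follows that $1/L$, $\eps$, $t/q$ and $D/q$ are $o(1)$, that $\eps q\to\infty$, and that $D/q=(1+\eta+o(1))\sqrt2\,\eps$. Since $(1+4\eta)/\sqrt{1+\rho}>1+3\eta$, we have $0<a_k^*\le a$ for $k\in\cQ$.

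In the last step of the procedure, $0\le K'-r_{\hat B}\le\rho q+D\le q\le K$. So the procedure is well defined and always makes at least $K$ rejections. This proves all the claims except validity.

If $n_1=0$, then $K=0$ on $\cH^c$ and we are done. Assume that $n_1\ge1$, and let $b=\alpha(1-\pi_1/2)$ as before. The estimates above give
\begin{equation}\label{abar}
\bar a:=\pi_0a\Big(1+\frac Dq+\frac{D^2}{q^2}\Big)\le\pi_0\alpha(1-2\eta\eps)\le b-2\alpha\eta\eps.
\end{equation}

We fix the class in Steps 2 to 4. The quantities in \eqref{score} are defined for every sample, whether or not $K\in\cQ$, and we set $w_B/Z=0$ if $Z=0$.

Let $W_B$ be the set of points of $[0,1]$ within distance $4q/n$ of the cell $B$. It has length at most $9q/n$, and it contains $I_B$ and every window of the class that starts in $B$ or meets $I_B$. Call $B$ \emph{active} if $S(W_B)\ge(1-\alpha)q/4$. This property is deterministic. Each point lies in a bounded number of the sets $W_B$, so the number $M$ of active cells is at most $Cn_1/q$. Therefore
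\begin{equation}\label{M}
Me^{-L}\le C\pi_1\sqrt q.
\end{equation}
On $\cH^c$, every cell with $s_B\ge0$ is active, because \eqref{offH} gives
\[
S(I_B)\ge k_B-D-\tfrac12(1+\alpha)k_B\ge\tfrac14(1-\alpha)q.
\]

\paragraph{Step 2: a bound on the FDP.}
Let $F$ be the conditional expectation of the FDP given the P-values and the cell drawn, if any. Let $\Xi$ be the maximum of $\osc(W_B)$ over the active cells, or $0$ if there is none, and let $\Xi'=(\Xi-13\eps q)_+$. When $K\in\cQ$, write $s=s_{\hat B}$ and $k=k_{\hat B}$, and let $\cE$ be the event that
\[
V(I)\le n_0|I|\,e^{s/q}+3t\qquad\text{for all intervals } I\subset W_{\hat B}.
\]
We claim that, on $\cH^c\cap\{K\in\cQ\}$,
\begin{equation}\label{F}
F\le b-\alpha\eta\eps+26\,\eps\,\IND{\cE^c}+2\,\Xi'/q.
\end{equation}

On that event, $\hat B$ and the cell of $x^*$ are active, so $V(I^*)\le\pi_0aK+\Xi$. Put $\xi=3t$ on $\cE$ and $\xi=\Xi$ on $\cE^c$. In both cases, $V(I)\le n_0|I|e^{s/q}+\xi$ for all intervals $I\subset W_{\hat B}$. Also, $e^{s/q}\le1+s/q+D^2/q^2$, because $0\le s\le D\le q$.

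If $I_{\hat B}$ meets $I^*$, then $I^*\subset W_{\hat B}$ and $F\le V(I^*)/K\le\bar a+\xi/q$. Otherwise there are exactly $K'$ rejections, and
\[
K'F\le\pi_0ak\,e^{s/q}+\xi+(K'-k+D-s)\big(\pi_0a+\Xi/K\big).
\]
Since $q\le k\le K'$,
\[
ke^{s/q}+K'-k+D-s\le K'\Big(1+\frac sq+\frac{D^2}{q^2}+\frac{D-s}{q}\Big)=K'\Big(1+\frac Dq+\frac{D^2}{q^2}\Big).
\]
In either case, then,
\[
F\le\bar a+\xi/q+(\rho+D/q)\,\Xi/q.
\]
Now $\Xi\le13\eps q+\Xi'$, $\rho+D/q\le1$, and $3t/q+13(\rho+D/q)\eps=(0.43+o(1))\alpha\eta\eps$. Together with \eqref{abar}, this gives \eqref{F}.

For $y\ge13\eps q$, Lemma~\ref{lem:osc} with $v=9q$ gives $\P(\osc(W_B)>y)\le4\exp(-13\eps y/76)$. We integrate over $y$, and use $169/76>2$, $1/\eps\le\sqrt q$ and \eqref{M}, to get
\begin{equation}\label{Xi}
\E\,\Xi'/q\le CMq^{-1/2}e^{-2L}\le C\pi_1e^{-L}.
\end{equation}

\paragraph{Step 3: the bias of the random draw.}
Let $\cD=\{K<(1+\rho)q\}$. For each cell $B$, fix a deterministic interval $J_B\subset W_B$ of positive length. We show that
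\begin{equation}\label{bias}
\P\Big(K\in\cQ,\ s\ge t,\ V(J_{\hat B})>n_0|J_{\hat B}|e^{s/q}+2t\Big)\le e^{-cL}\big(\P(\cD)+Ct\pi_1\big).
\end{equation}
We may assume that $n_0\ge t$, since otherwise the event is empty. Fix $t$ of the true nulls. A superscript ``$-$'' marks a quantity computed after deleting their P-values, with $n$, the levels and the cells left unchanged.

Deletion does not increase any count, so $Z^-\le Z$ and $\cD\subset\cD^-$. Moreover, $s_B-t\le s_B^-\le s_B$. If $s_B\ge t$, then $s_B^-\ge0$ and $s_B^2-(s_B^-)^2\le2ts_B$. Consequently,
\begin{equation}\label{stable}
f_B:=\frac{w_B}{Z}\,e^{-ts_B/q}\,\IND{s_B\ge t}\,\IND{\cD}\le\frac{w_B^-}{Z^-}\,\IND{\cD^-}.
\end{equation}
Write $(v)_t=v(v-1)\cdots(v-t+1)$. Then $(V(J_B))_t$ counts the ordered $t$-tuples of distinct true nulls with P-values in $J_B$. The variable $f_B$ is symmetric in the null P-values, and the right-hand side of \eqref{stable} is independent of the deleted ones. Hence
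\begin{align*}
\E\big[(V(J_B))_t\,f_B\big]
&=(n_0)_t\,\E\big[f_B\,\IND{\text{the $t$ deleted P-values lie in } J_B}\big]\\
&\le(n_0|J_B|)^t\,\E\Big[\frac{w_B^-}{Z^-}\,\IND{\cD^-}\Big].
\end{align*}
Put $\nu_B=n_0|J_B|e^{s_B/q}$, so that $\nu_B\le18q$. Dividing by $(n_0|J_B|)^t$ and summing over $B$, we obtain
\[
\E\bigg[\IND{\cD}\sum_B\frac{w_B}{Z}\,\IND{s_B\ge t}\,\frac{(V(J_B))_t}{\nu_B^t}\bigg]\le\P(\cD^-).
\]
If $V(J_B)>\nu_B+2t$, then
\[
\frac{(V(J_B))_t}{\nu_B^t}\ge\Big(1+\frac{t}{18q}\Big)^t\ge e^{t^2/(36q)}\ge e^{cL}.
\]
Since $\{K\in\cQ\}\subset\cD$, the left-hand side of \eqref{bias} is at most $e^{-cL}\P(\cD^-)$.

It remains to compare $\cD^-$ with $\cD$. Let $\cU$ be the union of all closed intervals $I\subset\mathbb{R}$ of positive length with $S(I)\ge(1-\alpha)n|I|/2$. This set is deterministic, and by the Vitali covering lemma its Lebesgue measure is at most $C\pi_1$. On $\cD^-\setminus\cD$ we have $K^-<K$, so $\R^*$ rejects one of the deleted nulls. If $\cH^c$ also holds, then \eqref{offH} shows that all the P-values rejected by $\R^*$ lie in $\cU$. Thus
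\[
\P(\cD^-)\le\P(\cD)+\P(\cH)+Ct\pi_1.
\]
As $\P(\cH)\le\pi_1$, this proves \eqref{bias}.

\paragraph{Step 4: the probability of $\cE^c$.}
Split each $W_B$ into $m$ pieces of equal length. Apply Lemma~\ref{lem:osc} with $v=9q/m$ and $y=t/2$. Since $t^2\ge cqL$ and $t/q=o(1)$, we can fix $m=m(\alpha,\eta)$ so that, for $A$ large, each piece has $\osc>t/2$ with probability at most $4e^{-2L}$. Every interval in $W_B$ consists of a possibly empty union of consecutive pieces and at most two subintervals of pieces. So on $\cH^c\cap\{K\in\cQ\}\cap\cE^c$, one of the following occurs.
\begin{enumerate}
\item[(i)] Some piece of $W_B$, for some active $B$, has $\osc>t/2$. This has probability at most $4mMe^{-2L}$.
\item[(ii)] We have $s<t$. On $\cH^c\cap\{K\in\cQ\}$, only active cells have positive weight, and $Z\ge e^{D^2/(2q)}\ge e^{(1+2\eta)L}$. Since $t^2/(2q)\le\eta L$, this case has probability at most $Me^{-(1+\eta)L}$.
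\item[(iii)] We have $s\ge t$, and $V(J)>n_0|J|e^{s/q}+2t$ for some union $J$ of consecutive pieces of $W_{\hat B}$. Here \eqref{bias} applies to each of the at most $m^2$ choices of the first and last piece.
\end{enumerate}
By \eqref{M}, $\eps Me^{-L}\le C\pi_1\sqrt L$. Also $\eps t\le CL$. Decreasing $c$ to absorb the powers of $L$, we find that
\begin{equation}\label{Ec}
\eps\,\P\big(\cH^c,\ K\in\cQ,\ \cE^c\big)\le Ce^{-cL}\big(\eps\P(\cD)+\pi_1\big).
\end{equation}

\paragraph{Step 5: summing over the classes.}
We restore the index $j$. Define $\hat\eps=\eps_j$ if $K\in\cQ_j$, $\hat\eps=0$ if $K\ge\kappa$, and $\hat\eps=1$ if $K=0$. Over the nonempty classes, $\eps_j$ increases with $j$ and is at most $1$. On $\cD_j$, either $K=0$ or $K\in\cQ_i$ for some $i\ge j$. It follows that
\[
\eps_j\P(\cD_j)\le\E\hat\eps.
\]

We always have $b-\alpha\eta\hat\eps\ge0$. Hence $F-b+\alpha\eta\hat\eps$ is at most $1$ on $\cH$, and at most $0$ when $K=0$. On $\cH^c\cap\{K\ge\kappa\}$ the procedure returns $\R^*$, to which \eqref{large} applies. On $\cH^c\cap\{K\in\cQ_j\}$ we use \eqref{F}, \eqref{Xi} and \eqref{Ec}. This gives
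\[
\fdr-b+\alpha\eta\E\hat\eps\le0.08\,\alpha\pi_1+0.3\,\alpha\pi_1+C\big(\E\hat\eps+\pi_1\big)\sum_{j\ge1}e^{-cL_j}.
\]
Finally, $L_j\ge\log A-C+\frac32j\log(1+\rho)$, so the sum is $o(1)$. For $A$ large, the last term is at most $\alpha\eta\E\hat\eps+0.12\,\alpha\pi_1$. Then $\fdr\le b+\alpha\pi_1/2=\alpha$.

\subsection{Proof of Theorem~\ref{thm:lower}}

\emph{Part (a).} Let $c\in(0,1]$ and $s=\lceil cn^{2/3}\rceil$. Take $n_1=s$, with all non-null P-values equal to $x=(1-\alpha)/2$. Then $\hat K\ge s$, so a procedure with the stated property always has $R\ge\hat K$, and
\[
\fdp\ge1-s/R\ge1-s/\hat K.
\]
We bound $\hat K$ from below by looking to the left of $x$ when the null P-values are unusually dense there, and to the right otherwise.

Let $k=\lceil(s+\sqrt s)/(1-\alpha)\rceil$ and $I=[x-\alpha k/n,x)$, which lies in $[0,1]$ for $n$ large. Let $N=V(I)$ and $\cG=\{N\ge k-s\}$. We have $k-s\le\alpha k+\sqrt s+1$. The binomial variable $N$ has mean $\alpha k(1-s/n)=\alpha k-O(\sqrt s)$ and variance $(1+o(1))\alpha s/(1-\alpha)$, where the constant in $O(\cdot)$ depends only on $\alpha$. By the central limit theorem, $\P(\cG)\ge c_1$ for $n$ large, where $c_1>0$ depends only on $\alpha$. On $\cG$ we have $\hat K\ge k$, so
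\[
\fdp\ge1-\frac sk\ge\alpha+\frac{1-\alpha}{2\sqrt s}.
\]

Next, let $J_l=[x,x+\alpha l/n]$, which lies in $[0,1]$ for $l\le n$, and let $K_+$ be the largest $l\le n$ with $s+V(J_l)\ge l$. Then $\hat K\ge K_+=s+V(J_{K_+})$. We use the leave-one-out argument for the BH procedure \citep{by2001}. Condition on the set of true nulls whose P-values are in $I$. The other $n_0-N$ null P-values are then iid uniform on $[0,1]\setminus I$. For such an index $i$, let $K_+^{(i)}$ be the value of $K_+$ when $P_i$ is moved to $x$. The events $\{P_i\in J_l,\,K_+=l\}$ and $\{P_i\in J_l,\,K_+^{(i)}=l\}$ are equal. So, conditionally,
\[
\E\Big(1-\frac{s}{K_+}\Big)=\sum_i\sum_l\frac1l\cdot\frac{\alpha l/n}{1-|I|}\,\P\big(K_+^{(i)}=l\big)\ge\frac{\alpha(n_0-N)}{n}.
\]
On $\cG^c$ the right-hand side is at least $\alpha(1-k/n)$. Combining the two cases,
\[
\fdr\ge\alpha+\frac{c_1(1-\alpha)}{2\sqrt s}-\frac{\alpha k}{n}.
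\]
Since $k\sqrt s/n\to c^{3/2}/(1-\alpha)$, this exceeds $\alpha$ for $n$ large if $c$ is small enough.

\medskip\noindent
\emph{Part (b).} We build a mixture in which every hypothesis has posterior null probability above $\alpha$, as in the critical regime of \cite{chi2007}, and in which a cluster is nevertheless almost certain. Put
\[
L=\log(n/k^{3/2}),\qquad \eps=\sqrt{2L/k},\qquad M=\lfloor e^L\rfloor,\qquad m=k\big(1-(1-\eta/2)\eps\big).
\]
Then $\eps\to0$ and $k^{-1/2}=o(\eps)$. Let $T=Mak/n\le k^{-1/2}$ and $f=m/(ak)$, so that $f\to1/\alpha$.

Let each null be false independently with probability $\pi=(f-1)T/(1-T)=o(\eps)$, and let the non-null P-values be iid uniform on $[0,T]$. This is a mixture of configurations, so a valid procedure has $\fdr\le\alpha$ under it. The P-values are iid, with density $f$ on $[0,T]$ and $1-\pi$ elsewhere. Given the P-values and any external randomization, each null is therefore true with probability at least $(1-\pi)/f=\alpha(1+\eta\eps/2+o(\eps))$. Hence every procedure satisfies
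\begin{equation}\label{post}
\fdr\ge\alpha\big(1+\eta\eps/2+o(\eps)\big)\,\P(R\ge1).
\end{equation}

Split $[0,T]$ into $M$ intervals of length $ak/n$, with counts $N_1,\dots,N_M$. Each count is binomial with parameters $n$ and $m/n$. The inequality of \cite{slud1977} states that, when $p\le1/4$ and $np\le k\le n$, a binomial $(n,p)$ variable is at least $k$ with probability at least $1-\Phi\big((k-np)/\sqrt{np(1-p)}\big)$, where $\Phi$ is the standard normal distribution function. It gives
\[
\P(N_1\ge k)\ge\exp\big\{-\big((1-\eta/2)^2+o(1)\big)L\big\}.
\]
So $M\P(N_1\ge k)\ge e^{\eta L/2}\ge\log n$ for $n$ large, by the second condition in \eqref{main2}. Multinomial counts satisfy $\P(N_i<k\text{ for all } i)\le\prod_i\P(N_i<k)$ \citep{mallows1968}. Thus a $k$-cluster at level $a$ exists with probability at least $1-1/n=1-o(\eps)$. By \eqref{post}, a procedure that always makes a rejection on this event has $\fdr>\alpha$ for $n$ large.

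\subsection{Proof of Theorem~\ref{thm:oracle}}

Write $s=S(I_n)$. There is $\alpha'<\alpha$ such that, eventually, $n|I_n|\le\alpha'(\pi_0n|I_n|+s)$, and hence $n|I_n|\le\alpha's/(1-\pi_0\alpha)$. Fix $d\in(0,1-\alpha)$ with $(1-d)\alpha>\alpha'$, and let
\[
k=\big\lfloor(1-d)s/(1-\pi_0\alpha)\big\rfloor.
\]
We have $k\le n$, because $s\le\pi_1n\le(1-\pi_0\alpha)n$. Since $k/\log n\to\infty$, the size $k$ is eventually admissible, and $a_k\to\alpha$. So $I_n$ is eventually contained in a closed interval $I'\subset[0,1]$ of length $a_kk/n$. By Chebyshev's inequality,
\[
R(I')\ge s+\pi_0\alpha k-o_P(k)\ge k+d(1-\alpha)k-o_P(k).
\]
Thus $K\ge k$ with probability tending to one. By Lemma~\ref{lem:crude} with $m=k$, with probability tending to one the number of rejected false nulls is at least
\[
(1-\pi_0\alpha-d)K\ge\Big(1-\frac{d}{1-\alpha}\Big)(1-d)s-1.
\]
Since $d$ can be arbitrarily small, the result follows.

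\subsection{Proof of Theorem~\ref{thm:power}}

Fix $d\in(0,1/2)$ and $h$ with $\int_{-h}^h\psi>1-d$, and let $J=[\mu-h,\mu+h]$. Regular variation gives $\psi(x)/\psi(\mu)\to1$ uniformly over $x\in J$, and Karamata's theorem gives $\bar\Psi(\mu+h)\sim\mu\psi(\mu)/\gamma$. Let $\Omega$ be the event that $n\pi/2\le n_1\le2n\pi$ and that at most $dn_1$ non-null statistics fall outside $J$. Then $\P(\Omega)\to1$.

\emph{Part (a).} The interval $I_n=\bar\Psi(J)$ satisfies $n|I_n|\sim2hn\psi(\mu)=o(n\pi)$, and $S(I_n)\ge(1-d)n_1$ on $\Omega$. Conditionally on $\Null$ and the non-null P-values, Theorem~\ref{thm:oracle} applies along every sequence of realizations in $\Omega$. Hence $\limsup\fnr\le d$, and $d$ is arbitrary.

\emph{Parts (b) and (c).} Let $\cG=\Omega\cap\{S\ge2dn_1\}$. Then $1-\fnr\le2d+\P(\cG)+o(1)$, so it suffices to show that $\fdr\ge\P(\cG)-o(1)$. Let $S'$ be the number of rejected false nulls whose statistics are in $J$. On $\cG$ we have $S'\ge S/2>0$.

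In case (b), a null hypothesis with $X_i\in J$ is false with posterior probability at most
\[
\omega:=\frac{\pi\sup\psi}{(1-\pi)\inf_J\psi}\to0.
\]
Hence $\E[S'/(R\vee1)]\le\omega$, and $\fdr\ge\E[(1-2S'/R)\IND{\cG}]\ge\P(\cG)-2\omega$.

In case (c), on $\cG$ a threshold procedure rejects a statistic in $J$, and therefore every statistic above $\mu+h$. The number of null statistics above $\mu+h$ is binomial with mean $(1+o(1))\,n\mu\psi(\mu)/\gamma$, which is of larger order than $n\pi$. As $S\le2n\pi$ on $\cG$, we get $\fdp\ge(1-o_P(1))\IND{\cG}$, which completes the proof.

\end{document}
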